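# Regret Testing Can Be Slower than Blind Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regret tester keeps his mixed strategy until experiments show that some action does better by more than a tolerance τ, and then draws a new one. We consider any such rule whose draws are uniform with probability at least ρ. We take τ and the accuracy ε to be small relative to ρ, and keep Foster and Young's restrictions on the exploration rate λ, the strategy grid and the minimum sample size. For large n we construct n-person games, with at most three actions per player, in which the rule either fails to learn an ε-equilibrium or needs exp(Ω(n²)) rounds of testing to do so. Blind search finds one in exp(O(n)) rounds. The rule fails unless each test uses Ω(n²/(λτ²)) observations. For the first visit to equilibrium the exponent is nearly sharp: with fine enough grids and large enough samples, exp(O(n² log n)) rounds suffice in every game with boundedly many actions per player.

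Keywords: learning, Nash equilibrium, regret testing, waiting time, inertia

JEL Classification Numbers: C72, D83.

## 1 Learning equilibrium with many players

Learning rules that approach Nash equilibrium in general games are slow, and to some extent they have to be. Hart and Mansour [9] proved that uncoupled procedures need time exponential in the number of players to reach an exact equilibrium. Babichenko and Rubinstein [2] proved a bound of $2^{\Omega(n)}$ for ε-equilibrium, with ε a small constant.

It is natural to suppose that rules based on random search take roughly this long and no longer. A leading example is the *regret testing* rule of Foster and Young [5], who showed that it learns approximate equilibrium in every finite two-person game. Germano and Lugosi [7] extended the result to generic n-person games by letting satisfied players occasionally redraw their strategies. For ε below a threshold that depends on the game, their waiting time is $(1/\varepsilon)^C$, with C proportional to the total number of actions (see [11]). Such rules are commonly described as forms of exhaustive search [2]. With boundedly many actions per player and a fixed grid, the space to be searched has $e^{O(n)}$ points.

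In this paper we show that regret testing can be much slower than that description suggests. We construct games in which independent random draws of the strategy profile find an ε-equilibrium in $e^{O(n)}$ attempts. In the same games, regret testing with a small tolerance either fails or takes $e^{\Omega(n^2)}$ rounds, which exceeds every polynomial in the size of the payoff table. The players may use their payoff information however they like when they revise, provided that each revision is uniformly random with a fixed positive probability. The example survives small perturbations of the payoffs.

The example also limits how far the parameter bounds in [5] extend. With two players and uniform revisions, a sample size proportional to the logarithm of the number of states is enough. For n players and a fixed grid, that would be linear in n. We show that quadratic growth is necessary.

To our knowledge, the strongest lower bounds previously available for regret testing were the general exponential ones cited above. Larger bounds are known for fictitious play, whose state accumulates the entire history [1]. Here the delay comes from inertia. Many players are content with the wrong strategy, and they can be dislodged only one at a time, at an exponential cost for each.

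## 2 Regret testing

We use the terminology of [5]. A player's strategy is a *hat* containing h slips of paper, each naming an action. Time is divided into *days* of s periods.

Step 1. In each period, with probability 1 − λ, he plays an action drawn from his hat.

Step 2. With probability λ he is "on the phone" and plays a uniformly random action. All these randomizations are independent across players and periods.

Step 3. At the end of the day he computes his average payoff $\widehat u$ off the phone, and his average payoff $\widehat u_j$ from each action j that he tried on the phone. His *estimated regret* is $\widehat r=\max_j\widehat u_j-\widehat u$, or zero if this is undefined.

Step 4. If $\widehat r\le\tau$ he keeps his hat. Otherwise he *revises*, that is, draws a new hat.

Foster and Young require that every hat be drawn with probability bounded away from zero. Let $P_i$ be the set of player i's hats. The rule has *floor* ρ ∈ (0,1] if, given the history, the revising players draw independently and player i draws each hat with probability at least $\rho/|P_i|$. Equivalently, each draw is *blind* (uniform on $P_i$) with probability ρ, and otherwise follows a law that may depend on the history in any way. Uniform revision has floor 1. The trembled best response rule of [5] has floor equal to its tremble probability.

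## 3 Formal definitions and main results

A *state* is a profile of hats $z\in\prod_iP_i$. Player i's *behavior* $\tilde z_i$ is the mixture of $z_i$ and the uniform distribution, with weights 1 − λ and λ. His *expected regret* is
$$r_i(z)=\max_j u^i(j,\tilde z_{-i})-u^i(z_i,\tilde z_{-i}).$$
A state *induces an ε-equilibrium* if no player can gain more than ε by deviating from $\tilde z$.

Call $L=\lambda\tau^2s$ the *effective sample size*. We assume throughout that
$$0<\lambda\le\tau/16,\qquad h\ge 8/\tau,\qquad L\ge1. \tag{1}$$
These conditions are implied by bounds (12), (13) and (15) of [5].

**Theorem 1.** *Let ρ ∈ (0,1] and $\varepsilon=10^{-8}\rho^2$. There are constants $c,\tau_0>0$ and, for all large n, an n-person game $G_n$ with payoffs in [0,1] and at most three actions per player, with the following property.*

*Let $\tau\le\tau_0$ and $n\ge c^{-1}\ln(1/\tau)$. Let G be any game whose payoffs are within τ/10 of those of $G_n$, played by regret testers with floor ρ and parameters satisfying (1). Then:*

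*i) From all but a fraction $e^{-cn}$ of the initial states, and for every T, the probability that an ε-equilibrium of G is induced on any of the first T days is at most*
$$e^{-cn}+T\left(e^{-cn^2}+ne^{-c\lambda s}\right). \tag{2}$$

*ii) At least a fraction $e^{-n/c}$ of all states induce an ε-equilibrium of G.*

The last term in (2) accounts for mistaken tests. It leaves open the possibility that small samples speed up learning. The next result shows that they prevent it.

**Theorem 2.** *The constants in Theorem 1 can be chosen so that, under the same hypotheses, the following holds. If $s\le cn^2/(\lambda\tau^2)$, then from every initial state the expected long-run proportion of days on which an ε-equilibrium is induced is at most 2/3. If in addition L ≥ ln n, it is at most 1/n.*

Here "long-run" means the limit superior of the averages. Following Definition 1 of [5], let $T_\varepsilon$ be the first time such that, from every initial state and on every day from then on, an ε-equilibrium is induced with probability at least 1 − ε. Put $T_\varepsilon=\infty$ if there is no such time.

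**Corollary.** *Under the hypotheses of Theorem 1, $T_\varepsilon\ge e^{c'n^2}$ for all large n, where c′ > 0 depends only on ρ.*

Indeed, if $L\le cn^2$ then $T_\varepsilon=\infty$ by Theorem 2. Otherwise $\lambda s\ge cn^2$, and (2) applies.

Finally, the exponent in Theorem 1 cannot be raised by more than a logarithmic factor.

**Theorem 3.** *Consider any n-person game with payoffs in [0,1] and at most m actions per player, played by regret testers with floor ρ. Suppose that (1) holds, τ ≤ 1, $h\ge4mn/\tau$ and $L\ge8m\ln(8n)$. From every state, the expected number of days until a 6τ-equilibrium is first induced is at most*
$$n2^n\left(\rho^{-1}(4n/\tau)^{m-1}\right)^{n^2}.$$

**Remark 1.** The game $G_n$ depends only on n and ρ. It is not tailored to τ, λ, h, s or the revision rule. Since nearby games behave in the same way, a genericity assumption does not remove the difficulty.

**Remark 2.** The tolerance must be small relative to the floor, and satisfied players must keep their hats. The lower bounds therefore do not cover the variant of Germano and Lugosi [7].

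**Remark 3.** Theorem 3 concerns the first visit to equilibrium. We do not claim that samples of order $n^2/(\lambda\tau^2)$ suffice to keep play there.

Before giving the proofs we describe the idea. The players are divided into a *crowd* and a line of *gatekeepers*. A revision in the crowd tends to provoke several more, so the crowd is almost always in a storm of revisions. During a storm each keeper wants to shut his gate, and once he has done so he stops searching. He wants to open it only when the crowd is calm and the gates before his own are open. In equilibrium all gates are open.

Each newly opened gate changes the mixture that the crowd ought to play. A constant fraction of the crowd must then revise without setting off a storm, which has probability $e^{-\Omega(n)}$. This has to happen Ω(n) times. The main technical issue is that a storm does not erase all progress. A keeper whose regret is just below τ may lie dormant for a long time and then revise by mistake. We choose the payoffs so that this essentially never happens on calm days, and control the remaining cases by a weighted count.

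## 4 The game

Fix ρ. Unless otherwise stated, constants and the meaning of "large" depend only on ρ. Put
$$\alpha=\rho/32,\qquad\theta=\alpha/64,\qquad\kappa=\alpha\theta/8,\qquad N=2\lfloor n/8\rfloor,\qquad K=n-2N.$$

We use the existence of expanders [3]. There is $\delta_0>0$ such that, for every large even N, some 3-regular graph on N vertices gives every set V of at most N/2 vertices at least $\delta_0|V|$ outside neighbors. Join all pairs of distinct vertices within a suitable constant distance. This gives a graph with degrees at most a constant d in which
$$|\Gamma(V)|\ge\min\{(2+1/\alpha)|V|,\;N/2\}\quad\text{for all }V, \tag{3}$$
where Γ(V) consists of V and its neighbors. Put
$$\eta=\min\left\{\frac\theta6,\ \frac{\alpha e^{-\alpha d}}{218d^2}\right\},\qquad\zeta=(\varepsilon/10)^2.$$
We take $\tau_0\le\min\{\eta/4,\zeta/3\}$, and reduce it further below.

**Actions.** Each vertex i is a *cell* with two members, $a_i$ and $b_i$. These 2N players form the crowd, and each has actions 0, 1 and *shout*. A period is *loud* if at least a fraction 2θ of the crowd shouts, and *quiet* if at most a fraction 2κ does.

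The other players are keepers 1, …, K, with actions *open* and *shut*. The way to keeper k is *clear* if, for every j < k, at least half of keepers j, …, k − 1 play open. The way to keeper 1 is always clear. Let F be the largest k whose way is clear.

**Payoffs.** Keeper k receives 0.9 from shut. From open he receives
$$0.82\cdot\mathbf 1\{\text{not loud}\}+0.1\cdot\mathbf 1\{\text{quiet, and the way to }k\text{ is clear}\}.$$

Shouting pays 0. From action j ∈ {0,1}, player $a_i$ receives $\frac12+\frac12\mathbf 1\{b_i\text{ plays }1-j\}$. Player $b_i$ receives $\frac12+\frac12\mathbf 1\{a_i\text{ plays }1\}$ from action 1. From action 0 he receives
$$\frac12+\frac12\left(\frac14+\frac14\mathbf 1\{F\text{ is even}\}+\frac{\text{number of shouters in cells adjacent to }i}{8d}\right).$$
Thus a cell is a game of matching pennies that forces $a_i$ to reproduce a given number in his mixed strategy. This device is familiar from reductions among equilibrium problems [8].

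**The crowd.** In state z, let J(z) be the average probability with which crowd members shout, and let f(z) be the probability that F is even. Let $\nu_i(z)$ be the expected number of shouters in cells adjacent to i, divided by 2d. These quantities refer to behaviors, so they include phone calls. The *target* of cell i is
$$g_i(z)=\tfrac14\left(1+f(z)+\nu_i(z)\right)\in[\tfrac14,\tfrac34].$$
Note that $\sum_i\nu_i(z)\le NJ(z)$.

A day is *calm* if J < 4κ, *restless* if J ≥ θ, and *stormy* if J ≥ 4θ. Stormy days are restless, and calm days are not. For large N, Hoeffding's inequality gives
$$\begin{aligned}
J\ge4\theta&\Rightarrow P(\text{loud})\ge.999,& J<\theta&\Rightarrow P(\text{loud})\le.001,\\
J\le\kappa&\Rightarrow P(\text{quiet})\ge.999,& J\ge4\kappa&\Rightarrow P(\text{quiet})\le.001.
\end{aligned}\tag{4}$$
A cell is *at rest* if both members have expected regret at most η.

**Lemma 1.** *Let $\lambda\le\delta\le10^{-3}$, and suppose both members of cell i have expected regret at most δ. Then each shouts with probability at most 3δ, and $b_i$ plays each of 0 and 1 with probability in [1/3, 2/3]. Moreover, the probability $y_i$ that $a_i$ plays 1 satisfies $|y_i-g_i|\le6\delta$.*

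**Proof.** Shouting loses at least 1/2, so each hat puts weight at most 2δ on it. This gives the first assertion.

Suppose $b_i$'s hat puts weight less than 1/3 on action 1. Then it puts weight more than 0.66 on action 0, and $a_i$ prefers 1 to 0 by at least 0.15. Hence $a_i$'s hat puts weight at most 7δ on 0, and $y_i\ge.99$. But then $b_i$ prefers 1 to 0 by $(y_i-g_i)/2\ge.12$, so his regret exceeds δ. The symmetric argument excludes weight less than 1/3 on action 0.

Both weights therefore lie in [1/3, 2/3], and mixing with the uniform distribution preserves this. Finally, $b_i$'s regret is at least $\frac13\cdot\frac12|y_i-g_i|$. □

**The keepers.** Let $x_k$ be the weight on open in keeper k's hat. He is *high* if $x_k>2\tau$, *low* if $x_k\le2\tau$, and *locked* if $x_k\le\tau/2$. He is *invited* if, with probability at least 0.7, a period is quiet and his way is clear.

We need one elementary estimate. Given a sequence of independent events, each of probability at most $q\le10^{-5}$,
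$$P(\text{for some }\ell\ge1,\text{ at least half of the first }\ell\text{ occur})\le\sum_{\ell\ge1}2^\ell q^{\ell/2}\le3\sqrt q\le.01. \tag{5}$$

**Lemma 2.**

*i) If keeper k is invited, the day is calm, and either k = 1 or keeper k − 1 is high.*

*ii) If keeper k is invited and keepers k, …, K are low, then f ≥ .69 when k is even and f ≤ .31 when k is odd.*

*iii) If the state induces an ε-equilibrium of G, keeper K is invited.*

**Proof.** Part (i) follows from (4) and the fact that the way to k is clear only if keeper k − 1 plays open.

For (ii), F > k requires that at least half of keepers k, …, F − 1 play open. Each does so with probability at most 3τ. By (5), P(F > k) ≤ .01, so P(F = k) ≥ .69.

For (iii), the behaviors form a 2ε-equilibrium of $G_n$. Hence J ≤ 4ε ≤ κ, and a period is quiet with probability at least .999. Suppose inductively that each keeper before k plays shut with probability at most $10^{-5}$. By (5), the way to k is clear with probability at least .99. So k is invited, and open pays him at least .82(.999) + .1(.989) > .918. He therefore plays shut with probability at most $2\varepsilon/.018<10^{-5}$, which completes the induction. □

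Expected regrets, and all the terms defined in this section, will always refer to $G_n$, even when the game being played is G.

## 5 Entry and exit probabilities

Call a day's tests *correct* if the following four statements hold.

- **(C1)** Every crowd member with expected regret above η revises.
- **(C2)** No keeper who is locked and not invited revises.
- **(C3)** If the day is not restless, no keeper who is low and not invited revises.
- **(C4)** If the day is stormy, every high keeper revises.

**Lemma 3.** *There is $c_0>0$ such that the following hold in every state, provided $\tau_0$ is small enough.*

*i) Each player violates (C1)–(C4) with probability at most $e^{-c_0\lambda s}$.*

*ii) Suppose both members of cell i have expected regret at most $10^{-3}$. There is an event of probability at least $\frac1{16}e^{-225L}$, determined by that day's randomizations in cell i, on which $a_i$ revises.*

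The proof consists of tail estimates and is given in the Appendix.

Define the *corrected process* by overruling every test that violates (C1)–(C4). From the first correction onward, let all revisions be blind. The corrected process still has floor ρ, and it agrees with the actual process until the first violation.

Let $\mathcal F_t$ be the history through the tests of day t. It records who revises on that day, but not the hats they draw. Let $D_t$ be the number of cells in which someone revises at the end of day t. In the corrected process, $D_t$ is at least the number of cells that are not at rest.

The next lemma says that revisions multiply. The mechanism is the one that sustains epidemics on expanders [6]. Related effects make win-stay, lose-shift exponentially slow on some networks [4, 10].

**Lemma 4.** *In the corrected process, for large N,*
$$P\left(J(z_{t+1})<\alpha D_t/N\mid\mathcal F_t\right)\le e^{-2\alpha D_t}, \tag{6}$$
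$$E\left[e^{-\alpha D_{t+1}}\mathbf 1\{\text{day }t+1\text{ is not stormy}\}\mid\mathcal F_t\right]\le e^{-2\alpha D_t}. \tag{7}$$
*These bounds hold whatever the set of players who revise on day t.*

**Proof.** Write $D=D_t$. We may assume D ≥ 1. Designate one reviser in each of the D cells.

A blind draw contains exactly j slips marked shout with probability $(h-j+1)/\binom{h+2}2$. Two facts follow. First, since h ≥ 8, the weight on shout is at least 1/4 with probability at least 1/2. Second, this weight lies in a given interval of length ℓ with probability at most 2ℓ + 2/h.

By the first fact and Chernoff's bound, at least ρD/4 designated players draw weight at least 1/4 on shout, except with probability $e^{-\rho D/16}=e^{-2\alpha D}$. When they do, $J(z_{t+1})\ge\rho D/(32N)=\alpha D/N$. This proves (6). It also proves (7) when D ≥ N/16, because then αD/N ≥ 4θ.

Now suppose D < N/16. Let V be the set of cells whose designated player draws blindly, so that |V| is binomial with parameters D and ρ. Condition on V and on all of tomorrow's hats other than these blind draws. Then reveal the blind draws one at a time, in a fixed order.

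Assign each cell $i\in\Gamma(V)\setminus V$ to the last of its neighbors in V to be revealed. Just before that draw, $y_i$ is known. The target $g_i$ is a known affine function of the drawn weight on shout, with slope $(1-\lambda)/(8d)\ge1/(9d)$. Hence $|y_i-g_i|\le6\eta$ holds with conditional probability at most $216d\eta+2/h\le218d\eta$.

Call a draw *lucky* if this inequality holds for some cell assigned to it. At most d cells are assigned to each draw. Given the earlier draws, each is therefore lucky with probability at most $218d^2\eta\le\alpha e^{-\alpha d}$. So the number B of lucky draws satisfies
$$E[e^{\alpha dB}\mid V]\le(1+\alpha)^{|V|}\le e^{\alpha|V|}.$$

By Lemma 1, a cell assigned to a draw that is not lucky is not at rest. Thus $D_{t+1}\ge|\Gamma(V)|-|V|-dB$. Using (3) and |V| < N/16, we obtain
$$E[e^{-\alpha D_{t+1}}\mid V]\le e^{-\alpha(|\Gamma(V)|-2|V|)}\le e^{-|V|}+e^{-3\alpha N/8}.$$
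Finally, $Ee^{-|V|}\le e^{-\rho D/2}\le e^{-3\alpha D}$ and 3N/8 ≥ N/4 + 2D. The left side of (7) is therefore at most $e^{-2\alpha D}(e^{-\alpha}+e^{-\alpha N/4})$, which is at most $e^{-2\alpha D}$ for large N. □

For ℓ ≥ 1, let $\mathcal A(t,\ell)$ be the event that there are calm days $t<u_1<\dots<u_\ell$ such that no day in $(t,u_\ell]$ is stormy and
$$|f(z_{u_{j+1}})-f(z_{u_j})|\ge1/3\qquad(1\le j<\ell).$$

**Lemma 5.** *Let $c_1=\alpha\theta/100$. In the corrected process, for large N:*

*i) If day t is restless, then $P(\mathcal A(t,\ell)\mid\mathcal F_t)\le e^{-c_1N\ell}$ for every ℓ ≥ 1.*

*ii) If $D_t\ge1$, then with conditional probability at least $1-e^{-\alpha}$ some day in (t, t + N] is stormy. This needs corrections only after day t.*

**Proof.** For u ≥ t put
$$Y_u=\exp\left(\alpha\sum_{v=t}^{u-1}D_v-\alpha D_u\right)\mathbf 1\{\text{no day in }(t,u]\text{ is stormy}\}.$$
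By (7) this is a nonnegative supermartingale. Hence, for y > 0,
$$P\left(Y_u\ge y\text{ for some }u\mid\mathcal F_t\right)\le e^{-\alpha D_t}/y. \tag{8}$$

To prove (ii), suppose no day in (t, t + N] is stormy. If $D_u=0$ on one of these days, then $Y_u\ge1$. Otherwise $\sum_{v=t}^{t+N-1}D_v\ge N\ge D_{t+N}$, so $Y_{t+N}\ge1$. Now apply (8).

To prove (i), first let ℓ ≥ 18. Consider calm days u < u′ whose values of f differ by at least 1/3. On a calm day at most 40κN cells have $\nu_i>1/10$. So at least N/2 cells have $\nu_i\le1/10$ on both days. The targets of these cells change by at least $(1/3-1/10)/4>12\eta$. By Lemma 1, such a cell cannot be at rest on both days with the same hats. By (C1), it has a revision on some day in [u, u′]. Thus
$$\sum_{v=u}^{u'}D_v\ge N/2.$$

On $\mathcal A(t,\ell)$, apply this to the disjoint intervals $[u_1,u_2],[u_3,u_4],\dots$. It gives $\sum_{v=t}^{u_\ell}D_v\ge(\ell-1)N/4$, and hence
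$$Y_{u_\ell}\ge e^{\alpha((\ell-1)N/4-2N)}\ge e^{\alpha N\ell/8}.$$
The required bound follows from (8).

For ℓ < 18 it suffices to bound the probability of $\mathcal A(t,1)$. Members of cells at rest shout with probability at most 3η ≤ θ/2. Since day t is restless, it follows that $D_t\ge\theta N/2$.

Consider any day u with $D_u\ge\theta N/2$. By (6), day u + 1 is calm with conditional probability at most $e^{-\alpha\theta N}$. By (7) and Markov's inequality, the probability that day u + 1 is not stormy and $D_{u+1}<\frac32D_u$ is at most $e^{-\alpha\theta N/4}$.

Choose a constant integer R with $(3/2)^R\theta/2>1$. Since $D_u\le N$, growth by a factor of 3/2 cannot continue for R days. So a stormy day arrives before any calm day, except with probability at most $2Re^{-\alpha\theta N/4}$. For large N this is at most $e^{-17c_1N}$. □

## 6 Proof of Theorem 1

By taking c small, we may assume that n is as large as the preceding lemmas require, and that
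$$w:=e^{c_1N/4}\ge12/p,\qquad\text{where }p:=\rho\tau/4.$$
At least τh/2 of a keeper's h + 1 hats are locked. So each revision leaves him locked with probability at least p.

**Part (i).** In a uniformly random state, J is an average of 2N independent variables in [0,1] with mean 1/3. Hence all but a fraction $e^{-cn}$ of the states are stormy. Start the corrected process in such a state on day 0, and fix T.

A *season* begins on a stormy day and lasts until just before the next stormy day, or forever if there is none. For j ≥ 1, a *seed of j* is a day t < T that is the first restless day of its season on which keeper j revises. The *seeds of 0* are the stormy days t < T. Whether t is a seed of j is determined by $\mathcal F_t$. Define

- $Q_j$, the expected number of seeds of j;
- $S_k$, the expected number of seasons in which keeper k is invited on some day before T.

By Lemma 2(iii), it suffices to bound $S_K$. We bound the S's in terms of the Q's, and then the Q's in terms of the S's.

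**Claim.** *If keeper k is invited on day u < T, then for some j ≥ 0 there is a seed t of j, in the same season, for which $\mathcal A(t,\max\{1,k-1-j\})$ occurs.*

Let $t_0$ be the first day of the season. Day u is calm, so $u>t_0$. Let $M_v$ be the largest index of a high keeper on day v, or 0 if there is none. By Lemma 2(i), $M_u\ge k-1$.

Let $t^*$ be the last day in $[t_0,u)$ that either equals $t_0$, or is restless and has $M_{t^*+1}>M_{t^*}$. Put $j=M_{t^*+1}$. If j = 0, then $t^*=t_0$, which is a seed of 0. If j ≥ 1, then keeper j revised on day $t^*$: either he went from low to high, or he was already high, $t^*=t_0$, and (C4) applies. In all cases j has a seed $t\le t^*$ in this season.

Now let $v\in(t^*,u)$ satisfy $M_{v+1}>M_v$, and put $i=M_{v+1}$. By the choice of $t^*$, day v is not restless. Keeper i was low and revised, so by (C3) he was invited. Lemma 2(i) shows that day v is calm and that $M_v=i-1$. Keepers i, …, K are low on that day, so Lemma 2(ii) gives $f(z_v)\ge.69$ if i is even and $f(z_v)\le.31$ if i is odd.

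Thus, between days $t^*+1$ and u, M rises only by unit steps. If k − 1 > j, its first rises to j + 1, …, k − 1 occur in that order, at the end of calm days on which f alternates between the two ranges. These days witness $\mathcal A(t,k-1-j)$. Otherwise day u itself witnesses $\mathcal A(t,1)$. This proves the claim.

Seeds are restless days. The claim and Lemma 5(i) therefore give
$$S_k\le\sum_{j=0}^KQ_j\,w^{-4\max\{1,\,k-1-j\}}. \tag{9}$$

In the other direction, $Q_0\le T$. For j ≥ 1, call a seed of j *final* if the revision on that day leaves him locked. The expected number of final seeds is at least $pQ_j$.

Let $t_1<\dots<t_r$ be the final seeds of j. They lie in distinct seasons. For a < r, his first revision after $t_a$ occurs on a day $v_a\in(t_a,t_{a+1}]$. He is locked on that day, so by (C2) he is invited. Since $v_a\le t_{a+1}<t_{a+2}<v_{a+2}$, the days $v_1,v_3,v_5,\dots$ lie in distinct seasons. He is therefore invited in at least (r − 1)/2 seasons. Taking expectations,
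$$pQ_j\le1+2S_j. \tag{10}$$

Put $\Phi=\sum_{k=1}^Kw^kS_k$, which is finite. Since w ≥ 2, for each j we have
$$\sum_kw^{k-4\max\{1,k-1-j\}}\le w^j\left(\sum_{i\le2}w^{i-4}+\sum_{i\ge3}w^{4-3i}\right)\le3w^{j-2}.$$
Combining this with (9) and (10) gives
$$\Phi\le3w^{-2}\left(T+\frac{2w^K}p+\frac{2\Phi}p\right).$$
Because w ≥ 12/p, the coefficient of Φ on the right is at most 1/2. Rearranging gives $\Phi\le T+w^{K-1}$, and so
$$S_K\le w^{-1}+Tw^{-K}.$$

By Lemma 3(i), a correction occurs during the first T days with probability at most $Tne^{-c_0\lambda s}$. Since N and K are both of order n, (2) follows.

**Part (ii).** Consider the profile in which all keepers open, nobody shouts, each $b_i$ mixes equally between 0 and 1, and each $a_i$ plays 1 with probability $g^*=\frac14+\frac14\mathbf 1\{K\text{ is even}\}$. Suppose every behavior probability is within ζ of this profile.

As in Lemma 2(iii), open is then a best reply for every keeper in $G_n$. By (5), F = K with probability at least $1-3\sqrt\zeta$, so $|g_i-g^*|\le\sqrt\zeta$ for all i. It follows that no player can gain more than $2\sqrt\zeta=\varepsilon/5$ in $G_n$, or more than ε in G.

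It remains to count hats. For any mixed strategy σ on m actions and any 0 < ξ ≤ 1,
$$h\ge4m/\xi\ \Longrightarrow\ \text{at least a fraction }(\xi/4)^{m-1}\text{ of the hats are within }\ell_1\text{-distance }\xi\text{ of }\sigma. \tag{11}$$
To see this, give action j a total of $\lfloor(1-\xi/4)h\sigma_j\rfloor$ slips, and allot the remaining h′ slips freely. Here $\xi h/4\le h'\le\xi h/4+m$. Each resulting hat is within $2h'/h\le\xi$ of σ. These hats make up a fraction $\prod_{j=1}^{m-1}\frac{h'+j}{h+j}\ge(\xi/4)^{m-1}$ of the total.

Apply (11) with ξ = ζ/2, noting that h ≥ 24/ζ and λ ≤ ζ/2. At least a fraction $(\zeta/8)^{2n}$ of the states induce an ε-equilibrium. □

## 7 Proof of Theorem 2

As in [5], we compare the time needed to enter equilibrium with the time needed to leave it. Write $c_2$ for the constant obtained in Theorem 1, and take $c=c_2/450$. Reduce $\tau_0$ so that $c_0/\tau_0^2\ge10^4$. The error probability in Lemma 3(i) is then at most $e^{-10^4L}$. Put $q=\frac1{16}e^{-225L}$.

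**Case 1.** $(\ln n)/450\le L\le cn^2$.

In every state, some member of cell 1 revises with probability at least q. This follows from Lemma 3(ii) if the cell is at rest, and from Lemma 3(i) if it is not. Given such a revision, Lemmas 5(ii) and 3(i) show that a stormy day occurs within N days with probability at least
$$1-e^{-\alpha}-Nne^{-10^4L}\ge\alpha/2.$$
So after any history, the expected wait for a stormy day is at most $W=2N/(\alpha q)=O(ne^{225L})$.

Let $T=\lceil n^3e^{225L}\rceil$. The proof of (2) applies from any stormy state, after any history. A block of T days that starts on a stormy day therefore contains an ε-equilibrium day with probability at most
$$e^{-c_2n}+T\left(e^{-c_2n^2}+ne^{-10^4L}\right)=O(n^{-2}).$$

Divide time alternately into waits for a stormy day and blocks of T days. The first t days meet at most t/T + 1 of each. The expected number of ε-equilibrium days among them is thus at most
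$$(t/T+1)\left(W+T\cdot O(n^{-2})\right).$$
Since $W/T=O(n^{-2})$, the long-run proportion is $O(n^{-2})$. This is at most 1/n for large n.

**Case 2.** $1\le L<(\ln n)/450$.

Here $q\ge n^{-1/2}/16$. On an ε-equilibrium day all expected regrets are at most $2\varepsilon+\lambda\le10^{-3}$. Lemma 3(ii) therefore applies to all N cells, and the N events it provides are independent.

With probability at least $1-(1-q\rho/2)^N$, some $a_i$ revises and draws weight at least 1/4 on shout. The next day is then not an ε-equilibrium day. For large n this probability is at least 2/3. So the expected number of ε-equilibrium days among any two consecutive days is at most 4/3, and the long-run proportion is at most 2/3. □

## 8 Proof of Theorem 3

We need a short route to approximate equilibrium on which only dissatisfied players move. Yongacoglu, Arslan, Pavel and Yüksel [12] construct such routes when the tolerance is zero. For positive tolerance we use a fixed point argument. Extend $r_i$ to all mixed profiles by the same formula. Then
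$$|r_i(z)-r_i(z')|\le\sum_j\|z_j-z'_j\|_1. \tag{12}$$

**Lemma 6.** *For every mixed profile $z^0$ there are mixed profiles $z^1,\dots,z^n$ with two properties. First, $z_i^{t+1}=z_i^t$ whenever $r_i(z^t)\le3\tau$. Second, $\max_ir_i(z^t)\le4\tau$ for some t with 0 ≤ t ≤ n.*

**Proof.** Let $\Pi_i(\sigma;z)$ be the Euclidean projection of σ onto the set of mixed strategies σ′ with $r_i(\sigma',z_{-i})\le4\tau$. This set is convex and compact. It varies continuously with z, because the constraint is affine in σ′ and a best reply satisfies it strictly. So $\Pi_i$ is continuous. If the projection moves σ, the resulting strategy has regret exactly 4τ.

Given $(z^1,\dots,z^n)$, define backwards
$$\sigma_i^{n+1}=z_i^0,\qquad\sigma_i^t=\Pi_i(\sigma_i^{t+1};z^t)\quad(t=n,\dots,1).$$
Let $\phi:\mathbb R\to[0,1]$ be continuous, with φ(r) = 0 for r ≤ 3τ and φ(r) = 1 for r ≥ 4τ. By Brouwer's theorem, some sequence satisfies
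$$z_i^{t+1}=\left(1-\phi(r_i(z^t))\right)z_i^t+\phi(r_i(z^t))\,\sigma_i^{t+1}\qquad\text{for all }i\text{ and }0\le t<n.$$
This gives the first property.

If $z_i^t=\sigma_i^t$ with 1 ≤ t < n, then $z_i^{t+1}=\sigma_i^{t+1}$. Indeed, either $\sigma_i^t=\sigma_i^{t+1}$, or $r_i(z^t)=4\tau$ and φ = 1. Now suppose $r_i(z^t)>4\tau$. Then $z_i^u=\sigma_i^u$ for all u > t, and hence $r_i(z^u)\le4\tau$ for all u > t. So each of the n players has regret above 4τ in at most one of the n + 1 profiles. This gives the second property. □

To prove Theorem 3, apply the lemma to the current state. Say that the process is *on course* on day t if each player i's hat is within $\ell_1$-distance τ/n of $z_i^t$. On such a day, (12) shows that every player with $z_i^{t+1}\ne z_i^t$ has expected regret above 2τ.

Such a player revises unless one of four things happens:

- he samples his best action fewer than λs/(2m) times;
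- he is off the phone fewer than s/2 times;
- he has enough samples of that action but underestimates its payoff by more than τ/2;
- he has enough samples of his hat but overestimates its payoff by more than τ/2.

By the Chernoff and Hoeffding bounds, each has probability at most $e^{-L/(8m)}\le1/(8n)$. So all these players revise with probability at least 1/2.

By (11), each player who revises, whether or not he needed to, lands within τ/n of $z_i^{t+1}$ with probability at least $v=\rho(\tau/(4n))^{m-1}$. The process therefore stays on course for n days with probability at least $2^{-n}v^{n^2}$. If it does, then on some day all expected regrets are at most 5τ, and the behaviors form a (5τ + λ)-equilibrium. Repeating the argument every n days proves the theorem. □

## Appendix

**Proof of Lemma 3.** We estimate the regret $\widehat r$ computed from the payoffs of $G_n$. The regret computed from G differs from it by at most τ/5. So a player keeps his hat if $\widehat r\le3\tau/4$, and revises if $\widehat r\ge5\tau/4$.

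Fix a player with m ∈ {2,3} actions. Call an event *negligible* if its probability is at most $Ce^{-c''\lambda s}$, for positive constants C and c″ depending only on ρ. By Chernoff's bound, outside a negligible event he tries each action on the phone between λs/(2m) and 3λs/(2m) times, and is off the phone at least s/2 times. Condition on such a schedule of calls and phone actions. His payoffs in different periods are then independent.

*Part (i).* For (C1), Hoeffding's inequality shows that all his averages are within η/4 of their means, outside a negligible event. Then $\widehat r\ge\eta/2\ge2\tau$.

For (C2) and (C3), the keeper is not invited, so open has mean payoff below .89. Outside a negligible event its estimate is at most .9, which is the exact estimate for shut. Then $\widehat r=.9-\widehat u$. This is at most the average, over periods off the phone, of
$$X=\mathbf 1\{\text{open}\}\left(.08+.82\cdot\mathbf 1\{\text{loud}\}\right)\in[0,1].$$
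Under (C2), $EX\le x_k\le\tau/2$. Under (C3), (4) gives $EX\le2\tau(.081)\le\tau/2$. By Chernoff's bound, the average exceeds 3τ/4 with probability at most $e^{-\tau s/48}$. This is negligible because λ ≤ τ.

For (C4), $\widehat r\ge.9-\widehat u$. This is at least the average, over periods off the phone, of
$$.9\cdot\mathbf 1\{\text{open and loud}\}-.02\cdot\mathbf 1\{\text{open}\}.$$
By (4), the first event has probability at least $.999x_k$. The second has probability $x_k>2\tau$. By Chernoff's bound, outside a negligible event their frequencies are at least $.8x_k$ and at most $2x_k$ respectively. Then $\widehat r\ge.68x_k>5\tau/4$.

Since $\lambda s\ge\tau^{-2}$, the factor C can be absorbed by halving c″ and taking $\tau_0$ small. This proves (i).

*Part (ii).* For small $\tau_0$, the schedule of $a_i$ is as above with probability at least 1/2. Let j ∈ {0,1} be his best action. He samples it M times, where $\lambda s/6\le M\le\lambda s/2$. Its estimate is $\frac12+\frac12\widehat\beta$, where $\widehat\beta$ is the frequency of success in M independent trials. By Lemma 1, the success probability β lies in [1/3, 2/3].

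Let $\mathcal E$ be the event $\widehat\beta\ge\beta+5\tau$, and let P′ be the law of the trials with success probability β + 10τ. Since $M\tau^2\ge1/6$, Chebyshev's inequality gives $P'(\mathcal E)\ge1/2$. By the Cauchy–Schwarz inequality,
$$\frac14\le P'(\mathcal E)^2\le P(\mathcal E)\left(1+\frac{100\tau^2}{\beta(1-\beta)}\right)^M\le P(\mathcal E)\,e^{225L}.$$

Independently, and again by Chebyshev's inequality, $\widehat u$ exceeds its mean by at most τ with probability at least 1/2. That mean is at most the expected payoff of action j. When both events occur, $\widehat r\ge5\tau/2-\tau=3\tau/2$, and $a_i$ revises. The total probability is at least $\frac1{16}e^{-225L}$.

In $G_n$ the payoff of $a_i$ depends only on the actions taken in cell i. So these events depend only on the randomizations in that cell. □
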